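\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\hp}{\widehat p^{\,k}}
\newcommand{\hz}{\widehat z^{\,k}}
\newcommand{\hw}{\widehat w^{\,k}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\gra}{\operatorname{gra}}

\begin{document}
\title{Inertial-relaxed inexact projective splitting without monotonicity:\\ convergence under a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
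Alves, Geremia and Marcavillaca proved the weak convergence of a relative-error inertial-relaxed projective splitting algorithm for composite sums of maximal monotone operators. We remove the monotonicity assumption. Each operator is only required to satisfy a quadratic inequality of its own, and these inequalities must compensate one another on the subspace of linking constraints. Neither the operators nor their sum need be monotone. After a correction of the separator, which disappears in the monotone case, all the conclusions of their theorem hold with the same range of inertial and relaxation parameters. Convergence is linear if the compensation is strict. For operator classes defined by scalar quadratic inequalities, compensation is also necessary: without it, no method based on operator and resolvent evaluations has a dimension-independent complexity bound. For sums of semimonotone operators we determine the threshold in closed form.
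\end{abstract}

\section{Introduction}\label{sec:int}

Throughout, $n\ge2$ and $\HH_0,\dots,\HH_n$ are real Hilbert spaces with $\HH_n=\HH_0$. For a fixed $\gamma>0$, the space $\bH:=\HH_0\times\dots\times\HH_{n-1}$ carries the Hilbert norm
\[
\norm{p}_\gamma^2=\gamma\norm{z}^2+\sum_{i=1}^{n-1}\norm{w_i}^2,\qquad p=(z,w_1,\dots,w_{n-1}).
\]
We study the problem of finding $z\in\HH_0$ with
\begin{equation}\label{eq:P}
0\in\sum_{i=1}^nG_i^*T_iG_i(z),
\end{equation}
where $T_i:\HH_i\rightrightarrows\HH_i$, each $G_i:\HH_0\to\HH_i$ is bounded and linear, and $G_n=I$. To every $p\in\bH$ we attach $w_n:=-\sum_{i<n}G_i^*w_i$, so that $\sum_{i=1}^nG_i^*w_i=0$. The solutions of \eqref{eq:P} are the first components of the points of the extended solution set
\begin{equation}\label{eq:S}
\Sol:=\{p\in\bH\mid w_i\in T_i(G_iz),\ i=1,\dots,n\}.
\end{equation}

Projective splitting goes back to Eckstein and Svaiter \cite{ES}; linear compositions were introduced in \cite{ACS}. At each iteration it computes pairs $y_i^k\in T_i(x_i^k)$ and projects onto the half-space where the affine function
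\begin{equation}\label{eq:oldsep}
p\mapsto\sum_{i=1}^n\inner{G_iz-x_i^k}{y_i^k-w_i}
\end{equation}
is nonpositive. Alves, Geremia and Marcavillaca \cite{AGM} combined this scheme with inertial parameters $\alpha_k$, relaxation parameters $\beta_k\in[\underline\beta,\overline\beta]\subset(0,2)$ and relative errors. Their main result \cite[Theorem 3.6]{AGM} gives weak convergence to a point of $\Sol$ when every $T_i$ is maximal monotone, the proximal stepsizes stay in a compact subset of $(0,\infty)$, and
\begin{equation}\label{eq:param}
0\le\alpha_k\le\alpha_{k+1}\le\alpha<\overline\alpha<1,\qquad
\overline\beta=\frac{2(1-\overline\alpha)^2}{2(1-\overline\alpha)^2+3\overline\alpha-1}.
\end{equation}
There are also asynchronous versions \cite{CE}, versions with forward steps \cite{JE}, randomized versions \cite{CM}, and a strongly convergent inertial version with complexity bounds \cite{ANM}. All of them need monotone operators, since otherwise the half-space defined by \eqref{eq:oldsep} may exclude the solutions.

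We work instead under the following assumptions. Here $Q_i$ is a continuous quadratic form on $\HH_i\times\HH_i$, and $T_i$ is called \emph{$Q_i$-monotone} if $Q_i(x-x',y-y')\ge0$ for all $(x,y),(x',y')\in\gra T_i$.
\begin{itemize}
\item[(A1)] Each $T_i$ is $Q_i$-monotone, and there are $\rho_i,\eta_i>0$ such that $I+\rho_iT_i$ is onto and $Q_i(\rho_iu,-u)\le-\eta_i(1+\rho_i^2)\norm u^2$ for all $u\in\HH_i$.
\item[(A2)] (Compensation.) $\sum_{i=1}^nQ_i(G_iz,w_i)\le0$ for all $p\in\bH$.
\item[(A3)] Problem \eqref{eq:P} has a solution.
\end{itemize}
For $Q_i(x,y)=\inner xy$, (A1) is maximal monotonicity, by Minty's theorem, and (A2) is an identity. This is the setting of \cite{AGM}. Other choices describe Lipschitz operators, hypomonotone and cohypomonotone operators, and the $(\mu_i,\nu_i)$-\emph{semimonotone} operators of \cite{EPLP}, which correspond to
\begin{equation}\label{eq:semi}
q_i(x,y)=\inner xy-\mu_i\norm x^2-\nu_i\norm y^2,\qquad \mu_i,\nu_i\in\R.
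\end{equation}
The moduli may also be replaced by self-adjoint operators.

The closest results beyond monotonicity concern other splitting methods. An adaptive Douglas--Rachford method handles two operators with $\nu_i=0$ and $\mu_1+\mu_2\ge0$ \cite{DP}, or with $\mu_i=0$ and $\nu_1+\nu_2\ge0$ \cite{BDP}. Sums of $n$ operators with $\nu_i=0$ and $\sum_i\mu_i>0$ are treated in \cite{AT}. Evens, Pas, Latafat and Patrinos \cite{EPLP} allow both moduli in the Douglas--Rachford method, in finite dimension. They require each of $\mu_1+\mu_2$ and $\nu_1+\nu_2$ to be positive unless both of its terms vanish, together with a bound on the parallel sums of the moduli. Their stepsize and relaxation ranges shrink as these conditions become tight. Related theorems hold for the Chambolle--Pock method \cite{ELPcp} and for Spingarn's method \cite{ELPsp}, the latter extending the elicitable monotonicity of \cite{Roc}. These works give sufficient conditions for particular methods. We know of no earlier description of the classes on which problem \eqref{eq:P} can be solved efficiently by some method.

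Our aim is to give such a description, and to show that projective splitting solves all these classes. Theorems \ref{th:main1} and \ref{th:main2} extend \cite[Theorems 3.5 and 3.6]{AGM} to (A1)--(A3). They allow any number of operators, any linear compositions, and equality in (A2), with no loss in the range \eqref{eq:param}. Theorem \ref{th:dich} is a converse. For classes given by finitely many scalar forms, either nonnegative combinations of these forms satisfy (A2), and $O(\varepsilon^{-2})$ iterations reach residual $\varepsilon$ in every dimension, or every method needs exponentially many evaluations to reach a fixed accuracy. Proposition \ref{pr:semi} makes this alternative explicit for semimonotone sums. Section \ref{sec:spm} develops the abstract method behind the convergence results.

Several ideas are borrowed. Offsetting the quadratic inequalities of interconnected components is classical in control theory \cite{Zam,MR}, and it was brought to the analysis of algorithms in \cite{LRP}. Sets that are positive for a quadratic form are studied in \cite{Sim}. Our update is a subgradient projection in the sense of \cite{Pol}, and the inertial estimates are those of \cite{AA,AGM}. The separation argument in Lemma \ref{lm:alt} is modeled on the lossless S-procedure of \cite{MT}. Hiding a solution from an oracle is the standard route to lower bounds \cite{NY,HPV}.

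\section{An inertial-relaxed projection method with quadratic separators}\label{sec:spm}

Let $\HH$ and $\KK$ be real Hilbert spaces, let $\Lambda:\HH\to\KK$ be bounded and linear, and let $\Gamma\subset\KK$. Let $Q(\xi)=\inner{\xi}{B\xi}$, with $B$ bounded and self-adjoint on $\KK$. In this section we look for a point of
\[
\Sol:=\{p\in\HH\mid\Lambda p\in\Gamma\},
\]
assuming that $\Sol\ne\emptyset$ and that, for some $\eta>0$:
\begin{itemize}
\item[(H1)] $Q(\xi-\xi')\ge0$ for all $\xi,\xi'\in\Gamma$.
\item[(H2)] $Q(\Lambda p)\le0$ for all $p\in\HH$.
\item[(H3)] For every $p\in\HH$ there is $\xi\in\Gamma$ with $-Q(\xi-\Lambda p)\ge\eta\norm{\xi-\Lambda p}^2$.
\end{itemize}
Each $\xi\in\Gamma$ defines a separator $\psi_\xi(p):=-Q(\xi-\Lambda p)$. Expanding the square gives
\begin{equation}\label{eq:expand}
\psi_\xi(p')=\psi_\xi(p)+\inner{2\Lambda^*B(\xi-\Lambda p)}{p'-p}-Q(\Lambda(p'-p)).
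\end{equation}
By (H2), $\psi_\xi$ is therefore convex, although $Q$ is in general indefinite. The method projects onto the half-space defined by a linearization of $\psi_\xi$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1. Inertial-relaxed projections with quadratic separators}
\begin{itemize}
\item[\textbf{(0)}] Fix $p^0=p^{-1}\in\HH$, $\alpha\in[0,1)$ and $0<\underline\beta\le\overline\beta<2$. Set $k=0$.
\item[\textbf{(1)}] Pick $\alpha_k\in[0,\alpha]$ and set $\hp=p^k+\alpha_k(p^k-p^{k-1})$.
\item[\textbf{(2)}] Find $\xi^k\in\Gamma$ such that $r^k:=\xi^k-\Lambda\hp$ satisfies $-Q(r^k)\ge\eta\norm{r^k}^2$. If $r^k=0$, stop.
\item[\textbf{(3)}] Pick $\beta_k\in[\underline\beta,\overline\beta]$ and set
\[
v^k=2\Lambda^*Br^k,\qquad \theta_k=\frac{-Q(r^k)}{\norm{v^k}^2},\qquad p^{k+1}=\hp-\beta_k\theta_kv^k.
\]
\item[\textbf{(4)}] Increase $k$ by one and return to step 1.
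\end{itemize}
\end{minipage}}

\medskip
\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] Step 2 can be carried out by (H3). Lemma \ref{lm:fejer}(a) shows that $v^k\ne0$ in step 3.
\item[(ii)] If the method stops, then $\hp\in\Sol$. We consider only infinite runs from now on.
\end{itemize}

The first lemma replaces the usual closedness properties of maximal monotone operators.

\begin{lemma}\label{lm:closed}
The following hold.
\begin{itemize}
\item[\emph{(a)}] $\Sol=\{p\mid\psi_\xi(p)\le0\text{ for all }\xi\in\Gamma\}$. In particular, $\Sol$ is closed and convex.
\item[\emph{(b)}] If $p^j\wto p$, $\xi^j\in\Gamma$ and $\xi^j-\Lambda p^j\to0$, then $p\in\Sol$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The inclusion $\subset$ follows from (H1). Conversely, suppose that $\psi_\xi(p)\le0$ for all $\xi\in\Gamma$. The point $\xi$ supplied by (H3) satisfies $\eta\norm{\xi-\Lambda p}^2\le\psi_\xi(p)\le0$, so $\Lambda p=\xi\in\Gamma$.

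(b) Fix $\xi\in\Gamma$. We have $Q(\xi-\xi^j)\ge0$, and $Q$ is Lipschitz on bounded sets. Hence $\limsup_j\psi_\xi(p^j)\le0$. Being convex and continuous, $\psi_\xi$ is weakly lower semicontinuous, so $\psi_\xi(p)\le0$. Now apply (a).
\end{proof}

We use the notation
\[
\Delta_k:=\norm{p^k-p^{k-1}},\qquad s_k:=\norm{p^{k+1}-\hp},\qquad \kappa:=2/\overline\beta-1,\qquad c:=2\norm\Lambda\norm B.
\]

\begin{lemma}\label{lm:fejer}
Let $p\in\Sol$ and $h_k:=\norm{p^k-p}^2$. For all $k\ge0$:
\begin{itemize}
\item[\emph{(a)}] $\inner{v^k}{\hp-p}\ge-Q(r^k)-Q(\Lambda(\hp-p))\ge\eta\norm{r^k}^2>0$.
\item[\emph{(b)}] $\norm{v^k}\le c\norm{r^k}$ and $\norm{r^k}\le c\,s_k/(\underline\beta\eta)$.
\item[\emph{(c)}] $h_{k+1}-h_k+\kappa s_k^2\le\alpha_k(h_k-h_{k-1})+\alpha_k(1+\alpha_k)\Delta_k^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Expand $\psi_{\xi^k}(p)\le0$ around $\hp$ by \eqref{eq:expand}. This gives the first inequality. The second follows from (H2) and step 2.

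(b) The first bound is clear. It gives $s_k=-\beta_kQ(r^k)/\norm{v^k}\ge\underline\beta\eta\norm{r^k}/c$.

(c) By (a) and (H2), $\inner{v^k}{\hp-p}\ge\theta_k\norm{v^k}^2$. Therefore
\[
h_{k+1}=\norm{\hp-p}^2-2\beta_k\theta_k\inner{v^k}{\hp-p}+s_k^2\le\norm{\hp-p}^2-(2/\beta_k-1)s_k^2.
\]
To finish, use $\beta_k\le\overline\beta$ and the identity $\norm{\hp-p}^2=h_k+\alpha_k(h_k-h_{k-1})+\alpha_k(1+\alpha_k)\Delta_k^2$.
\end{proof}

\begin{theorem}[Convergence of Algorithm 1 under summability]\label{th:abs1}
If $\sum_k\alpha_k\Delta_k^2<\infty$, then $\{p^k\}$ converges weakly to some $p^\infty\in\Sol$. Moreover,
\[
\xi^k-\Lambda p^k\to0\qquad\text{and}\qquad Q(\Lambda(p^k-p^\infty))\to0.
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{lm:fejer}(c) and \ref{lm:AA}, $\norm{p^k-p}$ converges for each $p\in\Sol$, and $\sum_ks_k^2<\infty$. Lemma \ref{lm:fejer}(b) then gives $r^k\to0$ and $v^k\to0$. Also $\norm{\hp-p^k}^2\le\alpha_k\Delta_k^2\to0$, so $\xi^k-\Lambda p^k\to0$. By Lemma \ref{lm:closed}(b), all weak cluster points of $\{p^k\}$ lie in $\Sol$, and Lemma \ref{lm:opial} yields $p^k\wto p^\infty\in\Sol$. Finally, Lemma \ref{lm:fejer}(a) gives
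\[
0\le-Q(\Lambda(\hp-p^\infty))\le\norm{v^k}\norm{\hp-p^\infty}\to0.
\]
Here $\hp$ can be replaced by $p^k$, because $Q$ is Lipschitz on bounded sets.
\end{proof}

We next turn to condition \eqref{eq:param}. Its second part says that $\kappa(1-\overline\alpha)^2=\overline\alpha(1+\overline\alpha)$. Since $\alpha<\overline\alpha$, it implies
\begin{equation}\label{eq:chi}
\chi:=\kappa(1-\alpha)^2-\alpha(1+\alpha)>0.
\end{equation}

\begin{theorem}[Convergence of Algorithm 1 under \eqref{eq:param}]\label{th:abs2}
Assume \eqref{eq:param}, and let $d_0$ be the distance from $p^0$ to $\Sol$.
\begin{itemize}
\item[\emph{(a)}] The conclusions of Theorem \ref{th:abs1} hold, and
\[
\sum_{k=0}^\infty\norm{r^k}^2\le K^2d_0^2,\qquad\text{where}\quad K:=\frac{2c}{\underline\beta\eta\sqrt{\chi(1-\alpha)}}.
\]
\item[\emph{(b)}] If $Q(\Lambda p)\le-\tau\norm p^2$ for all $p\in\HH$ and some $\tau>0$, then $\Sol=\{p^\infty\}$ and $p^k\to p^\infty$ R-linearly.
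\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $p$ be the projection of $p^0$ onto $\Sol$, so that $h_0=d_0^2$. Put
\[
\phi(a):=a(1+a)+\kappa a(1-a),\qquad E_k:=h_k-\alpha_kh_{k-1}+\phi(\alpha_k)\Delta_k^2.
\]
We have $s_k^2\ge(\Delta_{k+1}-\alpha_k\Delta_k)^2\ge(1-\alpha_k)(\Delta_{k+1}^2-\alpha_k\Delta_k^2)$. With Lemma \ref{lm:fejer}(c), this gives
\[
h_{k+1}-\alpha_kh_k+\kappa(1-\alpha_k)\Delta_{k+1}^2\le E_k.
\]
Since $\alpha_k\le\alpha_{k+1}$ and $\kappa(1-a)-\phi(a)=\kappa(1-a)^2-a(1+a)\ge\chi$ on $[0,\alpha]$, we obtain
\begin{equation}\label{eq:lyap}
E_{k+1}+\chi\Delta_{k+1}^2\le E_k.
\end{equation}
In particular $E_k\le E_0\le h_0$. Thus $h_k\le\alpha h_{k-1}+h_0$, and by induction $h_k\le h_0/(1-\alpha)$. It follows that $E_k\ge-\alpha h_0/(1-\alpha)$. Summing \eqref{eq:lyap} gives $\chi\sum_k\Delta_k^2\le h_0/(1-\alpha)$, so Theorem \ref{th:abs1} applies. The bound on the residuals follows from $s_k\le\Delta_k+\Delta_{k+1}$ and Lemma \ref{lm:fejer}(b).

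(b) Lemma \ref{lm:fejer}(a) now gives $\tau\norm{\hp-p}\le\norm{v^k}\to0$ for every $p\in\Sol$. Hence $\Sol$ is a singleton. By Lemma \ref{lm:fejer}(b), there is a constant $C$ such that $h_k$ and $E_k$ are both at most $C(\Delta_k^2+\Delta_{k+1}^2)$. Also $E_k\to0$. With $U_k:=\sum_{j\ge k}\Delta_j^2$, summing \eqref{eq:lyap} from $k$ onward yields
\[
\chi U_{k+2}\le E_k\le C(U_k-U_{k+2}).
\]
So $U_{k+2}\le\frac{C}{C+\chi}U_k$, and $h_k\le CU_k$ decays geometrically.
\end{proof}

\noindent\textbf{Remark.} Outside Lemma \ref{lm:closed}(b), we used (H1) only for $\xi'\in\Lambda\Sol$. That item is immediate if $\dim\HH<\infty$ and $\Gamma$ is closed. In this case both theorems remain true when (H1) is assumed only for $\xi'\in\Lambda\Sol$, in the spirit of the pointwise hypotheses of \cite{EPLP}.

\section{Inertial-relaxed inexact projective splitting for nonmonotone inclusions}\label{sec:ps}

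We return to problem \eqref{eq:P} under (A1)--(A3), and state the main algorithm.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 2. Relative-error inertial-relaxed projective splitting under (A1)--(A3)}
\begin{itemize}
\item[\textbf{(0)}] Fix $p^0=p^{-1}\in\bH$, $\alpha\in[0,1)$, $0<\underline\beta\le\overline\beta<2$ and $0<\eta\le\min_i\eta_i$. Set $k=0$.
\item[\textbf{(1)}] Pick $\alpha_k\in[0,\alpha]$ and set
\[
(\hz,\hw_1,\dots,\hw_{n-1})=p^k+\alpha_k(p^k-p^{k-1}),\qquad \hw_n=-\sum_{i<n}G_i^*\hw_i.
\]
\item[\textbf{(2)}] For $i=1,\dots,n$, find $y_i^k\in T_i(x_i^k)$ such that
\begin{equation}\label{eq:crit}
r_i^k:=(x_i^k-G_i\hz,\ y_i^k-\hw_i)\quad\text{satisfies}\quad -Q_i(r_i^k)\ge\eta\norm{r_i^k}^2.
\end{equation}
If all the $r_i^k$ vanish, stop.
\item[\textbf{(3)}] Set $(f_i^k,g_i^k)=\nabla Q_i(r_i^k)$ for $i=1,\dots,n$, and
\[
\theta_k=\frac{-\sum_{i=1}^nQ_i(r_i^k)}{\gamma^{-1}\norm{\sum_{i=1}^nG_i^*f_i^k}^2+\sum_{i<n}\norm{g_i^k-G_ig_n^k}^2}.
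\]
\item[\textbf{(4)}] Pick $\beta_k\in[\underline\beta,\overline\beta]$ and define $p^{k+1}=(z^{k+1},w_1^{k+1},\dots,w_{n-1}^{k+1})$ by
\[
z^{k+1}=\hz-\gamma^{-1}\beta_k\theta_k\sum_{i=1}^nG_i^*f_i^k,\qquad
w_i^{k+1}=\hw_i-\beta_k\theta_k(g_i^k-G_ig_n^k).
\]
\item[\textbf{(5)}] Increase $k$ by one and return to step 1.
\end{itemize}
\end{minipage}}

\medskip
\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] Step 2 is an inexact resolvent evaluation. Let
\[
e_i^k:=x_i^k+\rho y_i^k-(G_i\hz+\rho\hw_i),
\]
with $\rho=\rho_i$. By (A1) there is a pair in $\gra T_i$ with $e_i^k=0$. For this pair $r_i^k$ has the form $(\rho_iu,-u)$, so \eqref{eq:crit} holds. If $\eta<\eta_i$, then \eqref{eq:crit} also follows from the relative-error criterion of \cite{AGM},
\begin{equation}\label{eq:oldcrit}
\norm{e_i^k}^2\le\sigma^2\big(\norm{x_i^k-G_i\hz}^2+\rho^2\norm{y_i^k-\hw_i}^2\big),
\end{equation}
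for all sufficiently small $\sigma>0$. Indeed, $r_i^k$ differs by $(e_i^k,0)$ from a vector of the form $(\rho_iu,-u)$, and $Q_i$ is homogeneous and Lipschitz on bounded sets.

\item[(ii)] Suppose that $Q_i(x,y)=\inner xy$. Then \eqref{eq:oldcrit}, with any $\sigma<1$ and any $\rho\in[\underline\rho,\overline\rho]\subset(0,\infty)$, implies \eqref{eq:crit} for $\eta\le\frac12(1-\sigma^2)\min\{\underline\rho,1/\overline\rho\}$, as one sees by expanding $\norm{e_i^k}^2$. Moreover,
\[
\sum_{i=1}^nG_i^*f_i^k=\sum_{i=1}^nG_i^*y_i^k,\qquad g_i^k-G_ig_n^k=x_i^k-G_ix_n^k,
\]
and the numerator of $\theta_k$ is the value of \eqref{eq:oldsep} at the extrapolated point. Hence every run of \cite[Algorithm 2]{AGM} with such stepsizes is a run of Algorithm 2.

\item[(iii)] For $Q_i=\lambda_iq_i$, with $\lambda_i>0$ and $q_i$ as in \eqref{eq:semi}, we have $\nabla Q_i(x,y)=\lambda_i(y-2\mu_ix,\,x-2\nu_iy)$. An iteration then uses as many resolvents and as many applications of $G_i$ and $G_i^*$ as in \cite{AGM}. The forms $Q_i$ must be known to the algorithm.

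\item[(iv)] The separator \eqref{eq:oldsep} cannot be kept. On $\R$, take $n=2$, $G_1=I$, $T_1=-I$ and $T_2=2I$. Then $\Sol=\{0\}$, and (A1)--(A3) hold with $Q_1=xy+x^2$ and $Q_2=xy-x^2$. The value of \eqref{eq:oldsep} at the solution is $(x_1^k)^2-2(x_2^k)^2$, which can be positive.
\end{itemize}

To place Algorithm 2 in the framework of Section \ref{sec:spm}, take $\HH=\bH$ and
\begin{equation}\label{eq:dict}
\KK=\prod_{i=1}^n(\HH_i\times\HH_i),\quad \Lambda p=\big((G_iz,w_i)\big)_{i=1}^n,\quad \Gamma=\prod_{i=1}^n\gra T_i,\quad Q(\xi)=\sum_{i=1}^nQ_i(\xi_i).
\end{equation}

\begin{proposition}\label{pr:inst}
With the data \eqref{eq:dict}, the set $\{p\mid\Lambda p\in\Gamma\}$ is the nonempty set \eqref{eq:S}, and \emph{(H1)--(H3)} hold. Algorithm 2 is an instance of Algorithm 1, with $\xi^k=((x_i^k,y_i^k))_{i=1}^n$.
\end{proposition}
\begin{proof}
The first assertion follows from the definitions and (A3). Summing the inequalities that define $Q_i$-monotonicity gives (H1), and (H2) is (A2). The exact resolvent pairs of Remark (i), computed at an arbitrary point $p$, give (H3). Summing \eqref{eq:crit} over $i$ gives step 2 of Algorithm 1. Finally, $2Br^k=((f_i^k,g_i^k))_i$, and the adjoint of $\Lambda$ for the norm $\norm\cdot_\gamma$ is
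\[
\Lambda^*\big((f_i,g_i)\big)_i=\Big(\gamma^{-1}\sum_{i=1}^nG_i^*f_i,\ g_1-G_1g_n,\ \dots,\ g_{n-1}-G_{n-1}g_n\Big).
\]
So steps 3 and 4 of Algorithm 2 are step 3 of Algorithm 1.
\end{proof}

As before, a run that stops has found a point of $\Sol$, and the next two theorems concern infinite runs.

\begin{theorem}[Convergence of Algorithm 2 under summability]\label{th:main1}
Assume \emph{(A1)--(A3)} and $\sum_k\alpha_k\norm{p^k-p^{k-1}}_\gamma^2<\infty$. Then there is $p^\infty=(z^\infty,w_1^\infty,\dots,w_{n-1}^\infty)\in\Sol$ such that, for $i=1,\dots,n$,
\[
z^k\wto z^\infty,\qquad w_i^k\wto w_i^\infty,\qquad x_i^k\wto G_iz^\infty,\qquad y_i^k\wto w_i^\infty.
\]
If the sum in \emph{(A2)} is at most $-\tau\norm z^2$ for all $p$ and some $\tau>0$, then $z^k\to z^\infty$ strongly.
\end{theorem}
\begin{proof}
By Proposition \ref{pr:inst} and Theorem \ref{th:abs1}, $p^k\wto p^\infty\in\Sol$ and $\xi^k-\Lambda p^k\to0$. Hence $\Lambda p^k$ and $\xi^k$ both converge weakly to $\Lambda p^\infty$, which gives the four limits. For the last assertion, $\tau\norm{z^k-z^\infty}^2\le-Q(\Lambda(p^k-p^\infty))\to0$.
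\end{proof}

\begin{theorem}[Convergence of Algorithm 2 under \eqref{eq:param}]\label{th:main2}
Assume \emph{(A1)--(A3)} and \eqref{eq:param}. Then all the conclusions of Theorem \ref{th:main1} hold. With $K$ and $d_0$ as in Theorem \ref{th:abs2}, for every $N\ge1$,
\begin{equation}\label{eq:rate}
\min_{0\le k<N}\ \sum_{i=1}^n\Big(\norm{x_i^k-G_i\hz}^2+\norm{y_i^k-\hw_i}^2\Big)\le\frac{K^2d_0^2}{N}.
\end{equation}
If the sum in \emph{(A2)} is at most $-\tau\norm p_\gamma^2$ for all $p$ and some $\tau>0$, then $p^k\to p^\infty$ R-linearly.
\end{theorem}
\begin{proof}
Apply Proposition \ref{pr:inst} and Theorem \ref{th:abs2}, and argue as in the proof of Theorem \ref{th:main1}. The sum in \eqref{eq:rate} is $\norm{r^k}^2$.
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] By Remark (ii) after Algorithm 2, these theorems contain \cite[Theorems 3.5 and 3.6]{AGM}.
\item[(ii)] The condition on $\rho_i$ involves only $Q_i$. The scaling $\gamma$ is arbitrary, and \eqref{eq:param} does not depend on how far the operators are from being monotone.
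\end{itemize}

\section{Necessity of the compensation condition}\label{sec:nec}

A \emph{scalar form} is a real linear combination $q(x,y)$ of $\norm x^2$, $\inner xy$ and $\norm y^2$. It makes sense on every Hilbert space, including $\R$. For each $i$, fix a finite nonempty set $\FF_i$ of scalar forms. Call a stepsize $\rho>0$ \emph{admissible} for $i$ if $q(\rho,-1)<0$ for all $q\in\FF_i$. In this section we assume, for each $i$, that
\begin{itemize}
\item[(B)] $G_i\ne0$, there is an admissible stepsize $\rho_i$, and there is $t_i\in\R$ with $q(1,t_i)>0$ for all $q\in\FF_i$.
\end{itemize}
The last requirement says that some multiple of the identity satisfies the inequalities strictly.

Let $\mathcal T_i$ be the class of operators $T$ that are $q$-monotone for all $q\in\FF_i$ and have $I+\rho_iT$ onto. If $T\in\mathcal T_i$ and $\rho$ is admissible, then $(I+\rho T)^{-1}$ is at most single-valued. Indeed, two points of $\gra T$ with the same value of $x+\rho y$ differ by a vector $(\rho u,-u)$, and $q(\rho u,-u)=q(\rho,-1)\norm u^2$. The relevant condition on the classes is the following.
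\begin{itemize}
\item[(C)] There are forms $Q_i=\sum_{q\in\FF_i}\lambda_{i,q}\,q$ satisfying (A2), where $\lambda_{i,q}\ge0$ and $\sum_q\lambda_{i,q}>0$ for each $i$.
\end{itemize}

To let the dimension grow while keeping the coupling fixed, we use replications. For $M\in\mathbb N\cup\{\infty\}$, the \emph{$M$-fold replication} replaces $\HH_i$ by the Hilbert sum $\HH_i^M$ and lets $G_i$ act on each copy. An \emph{instance} is a choice of operators $T_i\in\mathcal T_i$ on these spaces; they may couple the copies. If all $G_i$ are the identity of an infinite-dimensional space, replication changes nothing up to isometry.

\begin{lemma}\label{lm:alt}
If \emph{(C)} fails, then there are an even integer $m$ and a point $(z,w_1,\dots,w_{n-1})$ of the $m$-fold replication such that $G_iz\ne0$ and $q(G_iz,w_i)>0$ for all $i=1,\dots,n$ and $q\in\FF_i$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the set of all vectors $(q(G_iz,w_i))_{i,q}$, as $p$ ranges over all finite replications. Concatenating two points adds the corresponding vectors, so $\mathcal P$ is a convex cone in a finite-dimensional space.

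Suppose that $\mathcal P$ misses the open positive orthant. By separation, there are $\lambda_{i,q}\ge0$, not all zero, such that the forms $Q_i=\sum_q\lambda_{i,q}q$ satisfy (A2). Let $\mathcal I\ne\emptyset$ be the set of indices $i$ with $\sum_q\lambda_{i,q}>0$. Then $Q_i(1,t_i)>0$ for $i\in\mathcal I$, and $Q_i=0$ otherwise. We show that $\mathcal I=\{1,\dots,n\}$.

If $n\notin\mathcal I$, choose $z$ with $G_iz\ne0$ for some $i\in\mathcal I$, and put $w_i=t_iG_iz$ for all $i<n$. The sum in (A2) is then positive, which is impossible.

Suppose next that $n\in\mathcal I$ and $j\notin\mathcal I$. Consider the self-adjoint operator $A:=\sum_{i\in\mathcal I}t_iG_i^*G_i$. Given a unit vector $z$ and $w_j\in\HH_j$, put $w_i=t_iG_iz$ for $i\in\mathcal I\setminus\{n\}$, and set the remaining $w_i$ with $i<n$ to zero. Then
\[
w_n=t_nz-(Az+G_j^*w_j),\qquad \sum_{i=1}^nQ_i(G_iz,w_i)\ge Q_n(z,w_n).
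\]
The right-hand side is positive if $Az+G_j^*w_j$ is small enough. If $A$ is invertible, we can make this vector zero, because $G_j\ne0$. If not, $A$ is not bounded below, and we can make it arbitrarily small with $w_j=0$. Either way (A2) is contradicted.

Thus $\mathcal I=\{1,\dots,n\}$, so (C) holds, contrary to the hypothesis. Hence $\mathcal P$ meets the open positive orthant. Adding a zero copy if necessary makes $m$ even. The kernels of the $G_i$ are closed and nowhere dense, so a small perturbation of $z$ gives $G_iz\ne0$ for all $i$ and preserves the strict inequalities.
\end{proof}

A \emph{method} knows the $G_i$ and the $\FF_i$, and learns about the $T_i$ through calls. A \emph{call} evaluates either $T_i$ or a resolvent $(I+\rho T_i)^{-1}$, with $\rho$ admissible, at one point. The calls may be chosen adaptively and at random. The method \emph{reaches accuracy $\varepsilon$} if it outputs $\xi\in\Gamma$ and $p$ with $\norm{\xi-\Lambda p}<\varepsilon$, in the notation \eqref{eq:dict}. This is the residual that appears in \eqref{eq:rate}.

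\begin{theorem}[Compensation is necessary and sufficient]\label{th:dich}
Assume \emph{(B)}.
\begin{itemize}
\item[\emph{(a)}] If \emph{(C)} holds, then Theorem \ref{th:main2} applies to every solvable instance on every replication, with a constant $K$ that depends on neither. In particular, Algorithm 2 reaches accuracy $\varepsilon$ with at most $n(1+K^2d_0^2/\varepsilon^2)$ calls.
\item[\emph{(b)}] If \emph{(C)} fails, there are $m\in\mathbb N$ and $D,\varepsilon_0>0$ with the following property. Let $d\in\mathbb N$, and consider any method that makes at most $N$ calls on the $m(d+1)$-fold replication, or on the infinite one. Then there is an instance, with single-valued Lipschitz operators and a point of $\Sol$ of norm at most $D$, on which the method reaches accuracy $\varepsilon_0$ with probability at most $(N+1)2^{-d}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Every $T_i\in\mathcal T_i$ is $Q_i$-monotone, and $Q_i(\rho_i,-1)<0$. So (A1) holds with $\eta_i$ independent of the instance. Summing over the copies shows that (A2) passes to replications. The norms $\norm\Lambda$ and $\norm B$ do not change. With exact resolvents, each iteration makes $n$ calls, and \eqref{eq:rate} gives the bound.

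(b) Take $m$ and $(z,w_1,\dots,w_n)$ from Lemma \ref{lm:alt}, scaled so that $\norm z=1$.

\emph{A singular linear instance.} The dimension of $\HH_i^m$ is even or infinite. Hence there are reals $a_i,b_i$ and an operator $J_i$ on $\HH_i^m$ with $J_i^*=-J_i=J_i^{-1}$ such that
\[
A_i:=a_iI+b_iJ_i\quad\text{satisfies}\quad A_iG_iz=w_i.
\]
To obtain $J_i$, take a rotation by a right angle on a plane containing $G_iz$ and $w_i$, and any orthogonal complex structure on the complement of that plane. For all $x$ we have $\inner{x}{A_ix}=a_i\norm x^2$ and $\norm{A_ix}^2=(a_i^2+b_i^2)\norm x^2$, and the same holds for $A_i^*$.

Divide the replication into blocks of $m$ copies, numbered $0,1,2,\dots$, and define
\[
L_i:=A_i^*\oplus A_i\oplus A_i\oplus\cdots,\qquad L:=\sum_{i=1}^nG_i^*L_iG_i.
\]
Then $q(x,L_ix)=q(G_iz,w_i)\norm x^2/\norm{G_iz}^2$ for all $x$ and all $q\in\FF_i$. These coefficients are positive, so there is $\epsilon>0$, independent of $d$, such that
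\begin{equation}\label{eq:robust}
q(x,L_ix+e)\ge0\qquad\text{whenever }\norm e\le\epsilon\norm x,\ q\in\FF_i,\ 1\le i\le n.
\end{equation}
Let $\zeta_j$ be the vector equal to $z$ in block $j$ and zero elsewhere. Since $\sum_iG_i^*A_iG_iz=\sum_iG_i^*w_i=0$,
\begin{equation}\label{eq:kernel}
L^*\zeta_0=0,\qquad L\zeta_j=0\quad(j\ge1).
\end{equation}

\emph{The hard instances.} In the ball of radius $4$ about the origin of $\operatorname{span}\{\zeta_1,\dots,\zeta_d\}$, let $Z$ be a maximal set of points at mutual distances at least $2$. The balls of radius $2$ centered in $Z$ cover that ball, so a volume comparison gives $|Z|\ge2^d$. The open unit balls $V_u$ of the whole space, centered at the points $u\in Z$, are pairwise disjoint. Put $T_i=L_i$ for $i<n$, and
\[
T_n^u(x):=L_nx+\epsilon\min\{1,\norm{x-u}\}\,\zeta_0\quad(u\in Z),\qquad T_n^\circ(x):=L_nx+\epsilon\zeta_0.
\]
Each of these operators differs from the corresponding $L_i$ by an $\epsilon$-Lipschitz map. By \eqref{eq:robust}, it is $q$-monotone for all $q\in\FF_i$.

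Its resolvents are defined everywhere for admissible $\rho$. Indeed, $I+\rho L_i$ is a multiple $\omega\ge0$ of an orthogonal operator. If $\omega\le\rho\epsilon$, then \eqref{eq:robust} with $e=-x/\rho-L_ix$ gives $q(x,-x/\rho)\ge0$, which contradicts admissibility. So $\omega>\rho\epsilon$, and the contraction principle gives surjectivity after any $\epsilon$-Lipschitz perturbation of $L_i$. Thus all the operators belong to their classes.

By \eqref{eq:kernel}, the instance with $T_n^u$ has the extended solution $(u,L_1G_1u,\dots,L_{n-1}G_{n-1}u)$. Its norm is bounded by a constant $D$ independent of $u$ and $d$.

\emph{The reference instance has no small residual.} Consider the instance with $T_n^\circ$. Let $\xi=((x_i,y_i))_i\in\Gamma$ and $p'=(z',w'_1,\dots,w'_{n-1})$ be arbitrary. Using $\sum_iG_i^*w_i'=0$ and \eqref{eq:kernel}, we find
\[
\sum_{i=1}^n\inner{y_i-w_i'}{G_i\zeta_0}-\sum_{i=1}^n\inner{x_i-G_iz'}{L_i^*G_i\zeta_0}=\epsilon+\inner{z'}{L^*\zeta_0}=\epsilon.
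\]
Since $\norm{L_i^*G_i\zeta_0}=\norm{w_i}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gap}
\norm{\xi-\Lambda p'}\ge\varepsilon_0:=\epsilon\Big(\sum_{i=1}^n\big(\norm{G_iz}^2+\norm{w_i}^2\big)\Big)^{-1/2}.
\end{equation}

\emph{Counting.} Fix the random choices of the method and run it on the reference instance. Each call to $T_n^\circ$ or to one of its resolvents reveals one point $(x,y)$ of its graph. These points $x$, together with the component $x_n$ of the output, lie in at most $N+1$ of the balls $V_u$.

Let $V_u$ be any other ball. Since $T_n^u=T_n^\circ$ outside $V_u$ and the resolvents are single-valued, the run on the instance with $T_n^u$ receives the same answers and has the same output. If this output is in the set $\Gamma$ of that instance, it is also in the set $\Gamma$ of the reference instance. By \eqref{eq:gap}, it does not reach accuracy $\varepsilon_0$.

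So the method succeeds for at most $N+1$ points $u\in Z$. Averaging over its random choices and over $u\in Z$ completes the proof.
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] On the infinite replication, $d$ is arbitrary. If (C) fails, no finite number of calls guarantees accuracy $\varepsilon_0$ there.
\item[(ii)] Part (b) concerns the worst case over classes defined by scalar forms. It does not say that a particular instance violating (C) is hard, and we make no claim of necessity for forms with operator coefficients.
\end{itemize}

\section{Sums of semimonotone operators}\label{sec:ex}

Let $\FF_i=\{q_i\}$, with $q_i$ as in \eqref{eq:semi} and $4\mu_i\nu_i<1$. A stepsize is admissible exactly when $\mu_i\rho^2+\rho+\nu_i>0$. Such a $\rho>0$ exists: take it large if $\mu_i\ge0$, and equal to $-1/(2\mu_i)$ otherwise. Define
\[
\delta_i:=\sqrt{1-4\mu_i\nu_i},\qquad \ell_i:=\frac{2\mu_i}{1+\delta_i},\qquad \ell:=\sum_{i=1}^n\ell_i,\qquad \omega_i:=\frac{\delta_i}{\nu_i}\quad(\nu_i\ne0).
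\]
Then $1-2\nu_i\ell_i=\delta_i$ and $\ell_i-\nu_i\ell_i^2=\mu_i$, so
\begin{equation}\label{eq:shift}
q_i(z,\ell_iz+u)=\delta_i\inner zu-\nu_i\norm u^2.
\end{equation}
In particular, (B) holds for nonzero $G_i$, with $t_i$ slightly larger than $\ell_i$.

With unit weights, (A2) holds if $\sum_i\mu_iG_i^*G_i$ is positive semidefinite and $\sum_i\nu_i\norm{w_i}^2\ge0$ whenever $\sum_iG_i^*w_i=0$. For plain sums, the best weights and the exact threshold can be computed.

\begin{proposition}\label{pr:semi}
Let $G_i=I$ on a nonzero Hilbert space, for all $i$. Then \emph{(C)} holds if and only if $\ell\ge0$ and one of the following is true:
\begin{itemize}
\item[\emph{(a)}] $\nu_i\ge0$ for all $i$;
\item[\emph{(b)}] exactly one $\nu_i$ is negative, the others are positive, and $\ell+\sum_i\omega_i\le0$.
\end{itemize}
In these cases one can take $Q_i=q_i/\delta_i$.
\end{proposition}
\begin{proof}
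Let $\sum_iw_i=0$ and write $w_i=\ell_iz+u_i$, so that $\sum_iu_i=-\ell z$. By \eqref{eq:shift},
\[
\sum_{i=1}^n\frac{q_i(z,w_i)}{\delta_i}=-\ell\norm z^2-\sum_{i=1}^n\frac{\nu_i}{\delta_i}\norm{u_i}^2.
\]
Suppose that $\ell\ge0$. In case (a) this quantity is nonpositive. In case (b), let $\nu_j<0$. Then $\ell+\sum_{i\ne j}\omega_i\le|\omega_j|$, and the Cauchy--Schwarz inequality gives
\[
\norm{u_j}^2=\Big\|\ell z+\sum_{i\ne j}u_i\Big\|^2\le|\omega_j|\Big(\ell\norm z^2+\sum_{i\ne j}\frac{\norm{u_i}^2}{\omega_i}\Big).
\]
So the quantity is again nonpositive.

For the converse, it suffices to find reals $s_i$ with $s_i(\delta_i-\nu_is_i)>0$ and $\sum_is_i=-\ell$. For $z\ne0$, the vectors $w_i=(\ell_i+s_i)z$ then sum to zero and make every $q_i(z,w_i)$ positive, which excludes (C). The allowed values of $s_i$ form the set $(0,\omega_i)$ if $\nu_i>0$, the set $(0,\infty)$ if $\nu_i=0$, and the set $(-\infty,\omega_i)\cup(0,\infty)$ if $\nu_i<0$. The stated condition can fail in three ways.
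\begin{itemize}
\item $\ell<0$. If some $\nu_i\le0$, the attainable sums include $(0,\infty)$. Otherwise they form $(0,\sum_i\omega_i)$, which contains $-\ell$ because $\ell_i+\omega_i=(1+\delta_i)/(2\nu_i)>0$.
\item Some $\nu_j$ is negative and another $\nu_i$ is nonpositive. Then every real sum is attainable.
\item Exactly one $\nu_j$ is negative, the others are positive, and $\ell+\sum_i\omega_i>0$. Then the attainable sums include $(-\infty,\sum_i\omega_i)$, which contains $-\ell$.\qedhere
\end{itemize}
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] If all $\nu_i$ vanish, the condition is $\sum_i\mu_i\ge0$, for any $n$ and with equality allowed.
\item[(ii)] Take $n=2$, $(\mu_1,\nu_1)=(-\frac45,-\frac15)$ and $(\mu_2,\nu_2)=(\frac45,\frac15)$. Then $\ell=0$ and $\omega_1+\omega_2=0$, so case (b) applies. The first class contains every maximal monotone operator and every diagonal operator with entries outside $(-4,-1)$. Thus $T_1$ need be neither hypomonotone nor cohypomonotone, and $T_1+T_2$ need not be monotone. This pair of classes does not satisfy the conditions on the moduli from \cite{DP,BDP,AT,EPLP} recalled in Section \ref{sec:int}. Algorithm 2 converges on all its solvable instances, for any $\rho_1\in(\frac14,1)$ and $\rho_2>0$. If any one of the four moduli is slightly decreased, the condition of Proposition \ref{pr:semi} fails and Theorem \ref{th:dich}(b) applies.
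\end{itemize}

\appendix
\section{Auxiliary results}

The first lemma comes from the proof of \cite[Theorem 2.1]{AA}; see \cite[Lemma A.1]{AGM}.

\begin{lemma}\label{lm:AA}
Let $h_k,a_k,b_k\ge0$, $h_{-1}=h_0$ and $0\le\alpha_k\le\alpha<1$. Suppose that $\sum_kb_k<\infty$ and
\[
h_{k+1}-h_k+a_k\le\alpha_k(h_k-h_{k-1})+b_k\qquad\text{for all }k\ge0.
\]
Then $\{h_k\}$ converges and $\sum_ka_k<\infty$.
\end{lemma}

\begin{lemma}[Opial \cite{Opi}]\label{lm:opial}
Let $\Sol$ be a nonempty subset of a real Hilbert space. If $\norm{p^k-p}$ converges for each $p\in\Sol$, and $\Sol$ contains all weak cluster points of $\{p^k\}$, then $\{p^k\}$ has a weak limit in $\Sol$.
\end{lemma}

\end{document}
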